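\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\begin{document}

\title{A Short Consistency Proof for a Sampling Policy That Selects a Good Enough Subset}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns the policy AOA-gs of Zhang, Chen, Jia and Peng, which allocates simulation replications to find $m$ out of $k$ alternatives that include the best. We prove its consistency in three short paragraphs. The proof examines only the limit of the posterior and uses no limit theorem beyond the strong law of large numbers. We also prove that exactly $k-m+1$ alternatives are sampled infinitely often, without the additional hypothesis under which this was originally stated. An example shows that an initial sampling stage cannot be omitted.
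\end{abstract}

\section{Introduction}

In ranking and selection (R\&S), simulation replications are shared among $k$ alternatives whose means are unknown. Often it suffices to return $m<k$ alternatives, one of which is the best. For this problem, Zhang, Chen, Jia and Peng \cite{zcjp} introduced the sequential policy AOA-gs, which maximizes a value function approximation (VFA) one step ahead. It extends a policy of \cite{pccf} for $m=1$, and \cite{topm} treats top-$m$ selection in a similar way.

The main theorem of \cite{zcjp}, Theorem 1 there, is consistency: almost surely, the selected subset eventually contains the best alternative. Its proof considers the alternatives that are selected infinitely often and those that are rejected infinitely often. It rules out, one by one, the ways in which these sets could be undersampled, and then counts the second set. Theorem 2 of \cite{zcjp} adds that only $k-m+1$ alternatives are sampled infinitely often. It assumes that a system of three balance conditions has no solution, and argues through subsequences of sampling ratios and derivatives of rate functions. We know of no other proofs for this policy.

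Our work is related to general consistency theory for Bayesian sampling. Frazier and Powell \cite{fp} give a condition under which a policy cannot get stuck, so that it samples every alternative infinitely often. Bect, Bachoc and Ginsbourger \cite{bbg} pass to the limiting posterior, show that the one-step gain vanishes there, and deduce that no uncertainty remains. A recent argument of this type appears in \cite{gr}. We borrow this outline, but no result, from that literature. For AOA-gs, some alternatives may be abandoned, and the gain can vanish at a tied state that is still uncertain.

Two observations make the outline work. The reciprocal of the VFA is finite and continuous at the limiting posterior, so one passage to the limit replaces the case analysis. Also, the limit belongs to a countable family of random states, so ties can be excluded in advance.

We prove the second theorem by showing that one favorable replication can give an alternative a permanent lead. This proof is about as long as the original, but it needs no balance conditions. Combining a positive chance of permanent capture with a zero--one law is a standard device for reinforced processes; see the survey \cite{pem}. Degenne and Koolen \cite{dk} design a rule that commits to one of several correct answers, whereas AOA-gs commits of its own accord.

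Section \ref{s2} sets up the model. Section \ref{s3} states the policy and proves both theorems. Section \ref{s4} gives the example, and Section \ref{s5} concludes.

\section{Problem Formulation}\label{s2}

Let $1\le m<k$, and let the means $\mu_1,\dots,\mu_k$ be distinct. The $n$-th replication of alternative $b$ is $X_{b,n}=\mu_b+\xi_{b,n}$. The errors $\xi_{b,n}\sim N(0,\sigma_b^2)$ are independent, and $\sigma_b>0$ is known. Our results hold for every fixed vector of distinct means. By Fubini's theorem, they also hold when the means are drawn from a normal prior.

Alternative $b$ has a normal prior with mean $\mu_b^{(0)}$ and precision $\lambda_b\ge0$, where $\lambda_b=0$ is the uninformative case. After $n$ replications, its posterior variance and mean are
\begin{align*}
v_b[n]&=\big(\lambda_b+n/\sigma_b^2\big)^{-1},\\
x_b[n]&=v_b[n]\Big(\lambda_b\mu_b^{(0)}+\sigma_b^{-2}\sum\nolimits_{q=1}^nX_{b,q}\Big).
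\end{align*}
Put $v_b[\infty]=0$ and $x_b[\infty]=\mu_b$. By the strong law of large numbers (LLN), these are almost surely the limits as $n\to\infty$.

\begin{assumption}\label{init}
Each alternative receives at least one replication before the policy starts.
\end{assumption}

This initial stage is part of the implementation in \cite{zcjp}, where $n_0=10$. Section \ref{s4} shows that consistency can fail without it.

Let $n_b(t)$ be the number of replications of $b$ available at time $t$. The \emph{state} at time $t$ consists of $x_b(t)=x_b[n_b(t)]$ and $v_b(t)=v_b[n_b(t)]$ for all $b$. In any state, $F$ denotes the selected set, made up of the $m$ alternatives with the largest $x_b$, and $B$ denotes its complement. Let $\Phi$ be the set of alternatives sampled infinitely often.

\section{Dynamic Allocation Policy}\label{s3}

For a state with distinct posterior means, define
\[
U_{ij}=\frac{v_i+v_j}{(x_i-x_j)^2},\qquad U_i=\max_{j\in B}U_{ij},\qquad U=\min_{i\in F}U_i .
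\]
Thus $U_{ij}$ is the squared noise-signal ratio of \cite{zcjp}, and the VFA is $1/U$. A superscript $b$ means that $v_b$ is replaced by $v_b\sigma_b^2/(v_b+\sigma_b^2)$, its value after one more replication, with everything else unchanged. At time $t$, AOA-gs samples
\begin{equation}\label{rule}
A_{t+1}\in\arg\min\nolimits_{b=1,\dots,k}U^b(t).
\end{equation}
Ties may be broken in any way that does not depend on unobserved replications.

\begin{thm}\label{t1}
Under (\ref{rule}), almost surely, $F$ is eventually constant and contains the best alternative. Moreover, $U(t)\to0$, $B\subset\Phi$ and $F\cap\Phi\ne\emptyset$.
\end{thm}

\begin{IEEEproof}
Fix $n\in\{1,2,\dots,\infty\}^k$ and consider the state $(x_b[n_b],v_b[n_b])_b$. Its means are independent. Each $x_b$ has a density if $v_b>0$ and equals $\mu_b$ otherwise, so the means are almost surely distinct. Also, almost surely,
\begin{equation}\label{notie}
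U_{ij}\ne U_{i\ell}\quad\text{if $i,j,\ell$ are distinct and $v_j>0$},
\end{equation}
because, given the other means, equality holds for at most two values of $x_j$. There are countably many $n$, so almost surely these facts hold for all $n$ at once.

The counts $n_b(t)$ are nondecreasing, so by the LLN the state converges to one of the states just considered. Since the limiting means are distinct, $F$ is eventually constant, and $U$ and all $U^e$ are continuous at the limit. Take any $b\in\Phi$. In the limit $v_b=0$, and hence $U^b=U$. Letting $t\to\infty$ in (\ref{rule}) along the times at which $b$ is sampled, we find that the limit state satisfies
\begin{equation}\label{rest}
U\le U^e\quad\text{for every alternative } e.
\end{equation}

In that state, choose $i\in F$ and $j\in B$ with $U=U_i=U_{ij}$. If $v_i>0$, lowering $v_i$ lowers every $U_{i\ell}$, so $U^i<U$. If $v_j>0$, then $j$ is the only maximizer in $U_i$ by (\ref{notie}), so $U^j<U$. Both contradict (\ref{rest}). Hence $v_i=v_j=0$, so $U=U_i=0$, which forces $v_\ell=0$ for all $\ell\in B$. Therefore $B\cup\{i\}\subset\Phi$, and $\mu_i=x_i>x_\ell=\mu_\ell$ for all $\ell\in B$. The best alternative is thus not in $B$.
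\end{IEEEproof}

\begin{remark}
This completes the proof of the main theorem of \cite{zcjp}. Normality was not needed. The same proof applies to rule (\ref{rule}) whenever the errors of each alternative are i.i.d.\ with a density and mean zero, independently across alternatives.
\end{remark}

We turn to the size of $\Phi$. The next proposition says that favorable errors recur. It uses L\'evy's zero--one law \cite{dur}: if $(\mathcal H_t)$ is a filtration and $D\in\sigma(\bigcup_t\mathcal H_t)$, then $\Pr(D\mid\mathcal H_t)\to\mathbf 1_D$ almost surely.

\begin{prop}\label{p1}
Fix an alternative $a$ and $\delta,\varepsilon,M>0$. Consider two conditions on a time $t$:
\begin{itemize}
\item[(H)] $A_{t+1}=a$ and $v_a(t)\ge\delta U(t)$.
\item[(G)] The replication chosen at time $t$ has error at least $M$. For all $b$ and $n$, the next $n$ errors observed from $b$ after that replication, if there are so many, have a sum in $[-\varepsilon n,\varepsilon n]$.
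\end{itemize}
Almost surely, if (H) holds infinitely often, then (H) and (G) hold together infinitely often.
\end{prop}

\begin{IEEEproof}
Let $S_n$ be the partial sums of one error sequence. By the LLN, there is an $N$ such that $\sup_n(|S_n|-\varepsilon n)\le N\varepsilon/2$ with positive probability. Preceding such a sequence by $N$ errors in $[-\varepsilon/2,\varepsilon/2]$ shows that
\begin{equation}\label{cone}
\Pr\{|S_n|\le\varepsilon n\text{ for all }n\ge1\}>0.
\end{equation}
Let $\mathcal H_t$ be the history up to and including the choice of $A_{t+1}$. Given $\mathcal H_t$, the unobserved errors are independent with their original laws. So (G) has conditional probability at least some constant $p>0$.

Let $D_q$ be the event that (H) and (G) hold together at some $t\ge q$. If (H) holds infinitely often, then $\Pr(D_q\mid\mathcal H_t)\ge p$ infinitely often. By L\'evy's law, $D_q$ then occurs almost surely, for every $q$.
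\end{IEEEproof}

\begin{thm}\label{t2}
Under (\ref{rule}), $|\Phi|=k-m+1$ almost surely.
\end{thm}

\begin{IEEEproof}
Fix a sample path on which Theorem \ref{t1} holds, and on which Proposition \ref{p1} holds for all $a$ and all rational $\delta,\varepsilon,M$. Let $a$ be the member of $F\cap\Phi$ with the smallest mean, and call the other members \emph{rivals}. We must show that there are no rivals.

All times below are sufficiently large. The positive constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on the path but not on time. For $i\in F$ and $j\in B$, the gap $\Delta_{ij}=x_i-x_j$ has a positive limit. Since variances only decrease, $U(t)\lesssim U(r)$ for $r\le t$. One replication lowers $v_b$ by $v_b^2/(v_b+\sigma_b^2)$, so it leaves the order of $v_b$ unchanged, and
\[
U_{ij}-U_{ij}^b\asymp v_b^2\quad\text{for }b\in\{i,j\}.
\]
If $b$ receives $n$ replications with error sum $S$ between times $s$ and $t$, the posterior formulas give
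\begin{equation}\label{upd}
\begin{aligned}
x_b(t)-x_b(s)&=v_b(t)\,[S+n(\mu_b-x_b(s))]/\sigma_b^2,\\
v_b(s)-v_b(t)&=n\,v_b(s)v_b(t)/\sigma_b^2 .
\end{aligned}
\end{equation}

\emph{Step 1: the active pair.} Let $b$ be the alternative sampled at a given time. Lowering the variance of a minimizer in $U$ lowers $U$, so $U^b<U$. Choose $i\in F$ with $U_i^b=U^b$, and then $j\in B$ with $U_{ij}=U_i$. Call $(i,j)$ the \emph{active pair}. We have $U_{ij}^b\le U^b<U\le U_{ij}$. Hence $b\in\{i,j\}$ and $v_i,v_j\lesssim U$. In particular $i\in\Phi$, and
\begin{equation}\label{act}
U_i-Cv_b^2\le U^b,\qquad U_i\le U+CU^2.
\end{equation}
If $b=j$, then $U_i-Cv_j^2\le U^j\le U^i\le U_i-cv_i^2$. So $v_i\lesssim v_j$, and $U\le U_{ij}\lesssim v_j$. Applying this at the last time before $t$ at which $j$ was sampled gives
\begin{equation}\label{low}
v_j(t)\gtrsim U(t)\quad\text{for all }j\in B\text{ and all large }t.
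\end{equation}

\emph{Step 2: (H) holds infinitely often for some rational $\delta>0$.} Suppose not. Then $v_a=o(U)$ along the times at which $a$ is sampled, and we consider only such times in this step.

For a rival $h$, choose $\ell\in B$ with $U_{h\ell}\ge U$. By (\ref{act}) and $\mu_h>\mu_a$,
\[
v_h\ge U\Delta_{h\ell}^2-v_\ell\ge U\Delta_{h\ell}^2-U_a\Delta_{a\ell}^2\gtrsim U .
\]
Together with (\ref{low}), this gives $n_b\lesssim1/U=o(n_a)$ for all $b\ne a$. Cut the replications of $a$ into blocks of length $k^2$. By the LLN, a positive fraction of the blocks have all their errors at least $1$. Only $o(n_a)$ blocks are interrupted by another alternative, so infinitely many of these favorable blocks are uninterrupted.

At each time in such a block, let $(a,j)$ be the active pair. Then $U_a-Cv_a^2\le U^a\le U^j\le U_a^j$, while $U_{aj}^j\le U_a-cU^2$ by (\ref{low}). Since $v_a=o(U)$, some $\ell\in B\setminus\{j\}$ satisfies $U_{aj}-Cv_a^2\le U_{a\ell}\le U_{aj}$. Consequently,
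\[
\log\frac{U_{aj}}{U_{a\ell}}=\log\frac{v_a+v_j}{v_a+v_\ell}+2\log\frac{x_a-x_\ell}{x_a-x_j}
\]
is $O(v_a^2/U)=o(v_a)$.

Two times in the block share the same $(j,\ell)$, and only $a$ is sampled between them. The first term on the right then changes by $O(v_a^2/U)=o(v_a)$. By (\ref{upd}), $x_a$ rises by at least $cv_a$. The derivative of the second term in $x_a$ is bounded away from zero, because $\mu_j\ne\mu_\ell$. So that term changes by at least $cv_a$ in absolute value. This is a contradiction.

\emph{Step 3: alternative $a$ keeps the lead.} From now on, constants may depend on $\delta$, but not on $\varepsilon$ or $M$. We will fix a small $\varepsilon$ and a large $M\ge2$. By Proposition \ref{p1}, we can then take $s$ arbitrarily large with (H) and (G) holding at time $s-1$. In particular, we may assume $|x_b(s)-\mu_b|\le\varepsilon$ for $b\in\Phi$.

Put $u=U(s-1)$. By (H), (\ref{act}) and (\ref{low}), $v_b(s)\asymp u$ for all $b\in B\cup\{a\}$. Step 1 gives $U_a^a(s-1)<u$. By (G) and (\ref{upd}), the replication taken at that time raises $x_a$ by at least $cMu$. It does not affect $U_h$ for a rival $h$. Thus
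\begin{equation}\label{lead}
U_a(s)\le u-cMu^2,\qquad U_h(s)\ge u .
\end{equation}

We prove by induction that the active pair contains $a$ at every time $t\ge s$. Assume this at times $s,\dots,t-1$, so that only $B\cup\{a\}$ has been sampled since $s$. For $s\le r\le t$, $i\in F$ and $\ell\in B$, put
\[
y_b(r)=v_b(s)-v_b(r),\qquad z_{i\ell}(r)=\frac{y_i(r)+y_\ell(r)}{\Delta_{i\ell}(s)^2}.
\]
By (G) and (\ref{upd}), $|x_b(r)-x_b(s)|\lesssim\varepsilon y_b(r)/u$ for every $b$. Hence
\[
U_{i\ell}(r)=\big[U_{i\ell}(s)-z_{i\ell}(r)\big]\big[1+O(\varepsilon z_{i\ell}(r)/u)\big],
\]
where both factors are positive.

Fix a rival $h$, and choose $j\in B$ with $U_{hj}(s)\ge u$. The first factor lies in $[0,u]$ for the pairs $(a,\ell)$, and it is at least $\max\{u-z_{hj}(r),0\}$ for the pair $(h,j)$. So, with $\theta=C\varepsilon$,
\begin{gather}
|U_{a\ell}(s)-z_{a\ell}(r)-U_{a\ell}(r)|\le\theta z_{a\ell}(r),\label{ea}\\
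U_h(t)\ge u-(1+\theta)\,y_j(t)/\Delta_{hj}(s)^2.\label{eh}
\end{gather}
The ratios $(\mu_h-\mu_j)/(\mu_a-\mu_j)$, over all rivals $h$ and all $j\in B$, exceed $1$. We therefore fix $\varepsilon$ so small that $\theta<1$ and, for large $s$,
\begin{equation}\label{gap}
\frac{(1-\theta)^2}{(1+\theta)\Delta_{aj}(s)^2}\ge\frac{1+\theta}{\Delta_{hj}(s)^2}.
\end{equation}

Let $Q(r)=\min_{\ell\in B}[U_a(s)-U_{a\ell}(s)+z_{a\ell}(r)]$. This is nonnegative and nondecreasing in $r$. By (\ref{ea}),
\[
(1-\theta)Q(r)\le U_a(s)-U_a(r)\le(1+\theta)Q(r).
\]
Suppose $j$ has been sampled since $s$, and let $r<t$ be the last such time. Then $(a,j)$ was active, so $U_a(r)=U_{aj}(r)$. Also $y_j(r)\ge y_j(t)-Cu^2$. Using (\ref{ea}) again,
\[
(1+\theta)Q(t)\ge U_a(s)-U_{aj}(r)\ge(1-\theta)\frac{y_j(t)-Cu^2}{\Delta_{aj}(s)^2}.
\]
If $j$ has not been sampled, then $y_j(t)=0$, and the bound on $Q(t)$ is trivial. In either case, (\ref{lead}), (\ref{gap}) and (\ref{eh}) give
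\begin{align*}
U_a(t)&\le U_a(s)-(1-\theta)Q(t)\\
&\le u-cMu^2-(1+\theta)\frac{y_j(t)}{\Delta_{hj}(s)^2}+Cu^2\\
&\le U_h(t)-(cM-C)u^2 .
\end{align*}
The first line also shows that $U(t)\le U_a(t)\le u$. If $h$ were in the active pair at time $t$, then (\ref{act}) would give $U_h(t)\le U_a(t)+Cu^2$. For $M$ large this is impossible, which completes the induction.

No rival is therefore sampled after time $s$. Since rivals belong to $\Phi$, there are none, and $\Phi=B\cup\{a\}$.
\end{IEEEproof}

\begin{remark}
Theorem \ref{t2} contains Theorem 2 of \cite{zcjp} and shows that its hypothesis on conditions (5)--(7) of that paper can be dropped. In particular, $m-1$ of the selected alternatives receive finitely many replications, so their sampling ratios tend to zero. We do not treat the limiting ratios of the remaining alternatives, which are the subject of Corollary 1 in \cite{zcjp}.
\end{remark}

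\section{An Example}\label{s4}

Take $k=3$ and $m=1$, with $N(0,1)$ priors and unit sampling variances, and drop Assumption \ref{init}. At the start, every look-ahead value of the VFA is zero. The first alternative is thus chosen by tie-breaking; label it $1$.

As long as only alternative $1$ has been sampled and $x_1>0$, we have $U_{12}=U_{13}$. Hence $U^1<U=U^2=U^3$, and alternative $1$ is sampled again. Suppose $\mu_2>\mu_1>0$, which has positive prior probability. By (\ref{cone}) with $\varepsilon<\mu_1$, the mean $x_1$ stays positive forever with positive probability. On that event the best alternative is never selected, whatever the tie-breaking rule. The initial stage is what excludes this tie, through (\ref{notie}).

\section{Conclusion}\label{s5}

AOA-gs is consistent because no replication can improve its limit state, and in the absence of ties this forces the noise-signal ratio $U$ to be zero. The policy also settles on a single member of the selected subset, for all distinct means and all sampling variances. Bounds on the time at which it settles would be a useful next step.

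\end{document}
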